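# Tight Generalization Bounds for Noisy First-Order Meta-Learning and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-agnostic meta-learning (MAML) is often replaced by first-order MAML (FOMAML) or by Reptile, which avoid second derivatives. This paper asks whether the replacement affects the meta-generalization gap when noise is added to the outer loop. For bounded smooth losses on the unit ball, $N$ tasks and inverse temperature $\beta$, the equilibrium gap of noisy MAML is at most $\beta/(2N)$. We show that the worst-case equilibrium gap of noisy FOMAML and noisy Reptile is instead of order $\sqrt{\beta/N}$. This holds for all $\beta\le N\le e^{c\beta}$ and for inner step sizes as small as $e^{-c\beta}$, where the MAML and FOMAML updates are exponentially close. Both exponential limits are necessary. The upper bound comes from a mutual information (MI) bound for projected noisy iterative meta-learners that depends on neither the dimension nor the number of iterations. The lower bound comes from a hidden objective, created by the first-order approximation, whose range can be exponentially larger than that of the loss. Applications to task-level privacy and to Hessian-free updates are given.

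## 1. Introduction

A learner with few samples depends on its inductive bias, for instance on the point from which it starts gradient descent. Meta-learning chooses this bias, a hyperparameter $U$, using data $Z^m_{1:N}$ from $N$ tasks of a common environment [2]. The *meta-generalization gap* measures how much worse $U$ performs on a new task than on those used to choose it.

Jose and Simeone [1] bounded the average gap by the MI $I(U;Z^m_{1:N})$ and by individual task MI (ITMI) terms. They applied the first bound to *noisy iterative meta-learners*, which add Gaussian noise to each outer update. The result depends on the update only through a bound on its norm, and it grows with the number of iterations. It is presented for noisy versions of MAML [3] and Reptile [4] alike, and illustrated on FOMAML with inner step size $10^{-4}$.

With such a small inner step, FOMAML and MAML make almost the same update. This suggests a question: *does the same amount of noise protect them equally against meta-overfitting?* We show that it does not, and we determine the worst-case cost of the first-order approximation up to a constant factor.

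### 1.1. Main Contributions

Let $\Delta_\infty$ be the average gap at equilibrium, in the limit of small outer steps. The inner loop makes $K$ steps of size $\alpha$, with $K\alpha\le1$.

- Theorem 1 bounds the MI of every projected noisy iterative meta-learner with bounded updates, uniformly in time and dimension. For FOMAML and Reptile on the unit ball it gives $|\Delta_\infty|\le\sqrt{\beta/N}$.

- Theorem 2, the main result, is a matching lower bound. For large $\beta$, $\beta\le N\le e^{c\beta}$ and $K\alpha\ge e^{-c\beta}$, the suprema over losses and environments satisfy
$$
\sup\Delta_\infty^{\rm FOMAML}\asymp\sup\Delta_\infty^{\rm Reptile}\asymp\sqrt{\frac\beta N},
\qquad\text{whereas}\qquad
\sup\Delta_\infty^{\rm MAML}\le\frac{\beta}{2N}.
$$
The constants do not depend on $\alpha$ or $K$.

- Theorem 3 shows that the ranges of $N$ and $K\alpha$ are optimal up to the value of $c$. Theorem 4 shows that, on large domains, the first-order rules can have a constant gap at every noise level.

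- Theorem 5 shows that noisy FOMAML can reveal a single task almost surely at a noise level where noisy MAML is differentially private. We also point out a Hessian-free update that keeps the guarantees of MAML.

### 1.2. Related Work

The bound for noisy iterations in [1] builds on [5,6]. Later analyses of noisy meta-learning [7,8] refine the contribution of each iteration and give upper bounds. For conventional Langevin algorithms, time-uniform bounds under weight decay appear in [9,10]. Harel et al. [11] obtain a bound of order $\sqrt{\beta/N}$, up to a logarithmic term, at all times and for any size of the domain. Their argument needs a Gibbs stationary law with a controlled potential. Theorem 4 shows that its conclusion fails for first-order meta-learners. We know of no earlier separation between the generalization rates of noisy MAML and its first-order variants.

Theorem 1 is a short application of the shifting technique of [12,13], extended beyond the smooth convex case in [14]. It is a counterpart, for projections, of the weight-decay bound in [9].

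In optimization, the error caused by the first-order approximation vanishes with $\alpha$ [15]. Charles and Rush [16] showed that iterated gradient steps need not define a gradient field. Our construction draws on the physics of ratchets [17], and on the fact that Markov processes without detailed balance can be very sensitive to perturbations [18]. Routing a long path through well-separated points is familiar from hardness proofs such as [19]. Appendix D follows the quasi-stationary approach to metastability [20].

### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm, $x^+=\max\{x,0\}$, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}\in[0,1]$ for total variation distance. The *overlap* of two laws is $\mathrm{ov}(P,Q)=1-\mathrm{TV}(P,Q)=\int\min\{dP,dQ\}$. Logarithms are natural.

## 2. Problem Definition

### 2.1. Generalization Gap for Meta-Learning

We use the setting of [1]. Tasks $T_1,\dots,T_N$ are drawn independently from $P_T$, and the data set $Z_i^m$ consists of $m$ independent samples from $P_{Z|T_i}$. The average of the loss $l(w,\cdot)$ over a data set $S$ is $L_t(w|S)$. With *separate* within-task sets, $Z^m$ is split into $Z^{\rm tr}$ and $Z^{\rm te}$. With *joint* sets, $Z^{\rm tr}=Z^{\rm te}=Z^m$.

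**Assumption 1.** For every $z$, the function $l(\cdot,z):\mathbb R^d\to[0,1]$ is smooth, with $|\nabla l|\le1$ and $\|\nabla^2l\|_{\rm op}\le1$.

The hyperparameter $u$ lies in a closed ball $\mathcal U\subset\mathbb R^d$, which is the unit ball unless stated otherwise. The base-learner computes
$$
W^0=u,\qquad W^{k+1}=W^k-\alpha\nabla L_t(W^k|Z^{\rm tr}),
$$
and returns $W^K$, where $0<K\alpha\le1$. The per-task training loss is $L(u|Z^m)=L_t(W^K|Z^{\rm te})$. Define
$$
\Delta\mathcal L(u|Z^m_{1:N})=\mathbb E[L(u|Z^m)]-\frac1N\sum_{i=1}^NL(u|Z_i^m),
\qquad
\Delta=\mathbb E[\Delta\mathcal L(U|Z^m_{1:N})].
$$
For separate sets, $\Delta$ is the average meta-generalization gap. For joint sets, it is the environment-level part of that gap. The within-task part is zero in all our lower-bound examples, so those bounds concern the full gap in both settings.

### 2.2. Noisy Iterative Meta-Learners

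Let $\Pi$ be the projection onto $\mathcal U$. From a fixed $U^0\in\mathcal U$, the outer loop computes
$$
U^j=\Pi\big(U^{j-1}-\eta G_j+\xi_j\big),\qquad \xi_j\sim\mathcal N\big(0,\tfrac{2\eta}{\beta}I_d\big),\tag{1}
$$
where $\xi_j$ is independent of the data, of the past and of $G_j$. This is the update of [1] with the map $F$ there equal to $\Pi$.

The algorithms of interest use $G_j=b(U^{j-1})$, where $b(u)=\frac1N\sum_iG(u,Z_i^m)$ and $G$ is one of the following.

| Rule | $G(u,Z^m)$ |
|---|---|
| MAML | $\nabla_uL(u\vert Z^m)$ |
| FOMAML | $\nabla L_t(W^K\vert Z^{\rm te})$ |
| Reptile (joint sets, $K\ge2$) | $(u-W^K)/(K\alpha)=\frac1K\sum_{k<K}\nabla L_t(W^k\vert Z^m)$ |

We call the last two *first-order rules*. They have norm at most $1$ and Lipschitz constant at most $(1+\alpha)^K\le e$. The MAML and FOMAML directions differ by at most $(1+\alpha)^K-1\le2K\alpha$.

Fix the data. As $\eta\to0$, the iterate $U^{\lfloor t/\eta\rfloor}$ converges in law to the value at time $t$ of the diffusion
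$$
dU_t=-b(U_t)\,dt+\sqrt{2/\beta}\,dB_t,\tag{2}
$$
normally reflected at the boundary of $\mathcal U$ [21,22]. By Lemmas A1 and A2, this diffusion converges in total variation to a unique stationary law $\pi$, its *equilibrium*. Let $\Delta_\infty$ be the value of $\Delta$ when $U\sim\pi$ given the data. Since $\Delta\mathcal L$ is bounded and continuous in $u$, $\Delta_\infty$ is also the limit of the gap of (1) as first $\eta\to0$ and then $t\to\infty$.

## 3. Known Bounds

We recall two results that serve as benchmarks.

**Lemma 1** ([1]). *If the per-task training loss takes values in $[0,1]$, every meta-learner satisfies*
$$
|\Delta|\le\frac1N\sum_{i=1}^N\sqrt{\tfrac12I(U;Z_i^m)}\le\sqrt{\frac{I(U;Z^m_{1:N})}{2N}}.\tag{3}
$$

Call two meta-training sets *neighbors* if they differ in the data of one task. The next lemma is the standard stability property of Gibbs laws [5,24]. Appendix A includes a proof.

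**Lemma 2.** *Suppose that $G(u,z^m)=\nabla_u\Phi(u,z^m)$, where $\Phi$ is smooth in $u$ and takes values in $[0,1]$. On a ball of any radius, the equilibria for neighboring sets satisfy $\mathrm{TV}(\pi,\pi')\le\beta/(2N)$, and*
$$
|\Delta_\infty|\le\frac\beta{2N}.\tag{4}
$$
*In particular, this holds for MAML.*

## 4. Generalization Bounds for First-Order Meta-Learning

### 4.1. A Time-Uniform MI Bound

The first result allows arbitrary updates, including mini-batch and history-dependent ones.

**Theorem 1.** *Let $\mathcal U$ have diameter $D$, and suppose that $|G_j|\le L$ in (1). For every $J$,*
$$
I(U^J;Z^m_{1:N})\le\min\Big\{\frac{\beta L^2\eta J}{4},\ \beta L(D+\eta L)\Big\}.\tag{5}
$$
*Consequently, under Assumption 1, both first-order rules on the unit ball satisfy $|\Delta_\infty|\le\sqrt{\beta/N}$.*

*Proof.* See Appendix A. ∎

The first term in (5) is the dimension-free form of the bound in [1]. The second shows that its growth stops after order $D/(\eta L)$ iterations.

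### 4.2. A Matching Lower Bound

Comparison with (4) might suggest that Theorem 1 is loose, at least for small $\alpha$. The main result shows that it is attained.

**Theorem 2.** *There are absolute constants $c,\beta_0>0$ with the following property. Suppose that*
$$
\beta\ge\beta_0,\qquad\beta\le N\le e^{c\beta},\qquad e^{-c\beta}\le K\alpha\le1.\tag{6}
$$
*For either first-order rule and any within-task sample sizes, there are a task environment and a loss satisfying Assumption 1, in dimension $d\le\beta$, such that*
$$
\Delta_\infty\ge c\sqrt{\beta/N}.
$$

*Proof.* See Appendices B–E. ∎

The proof has three steps.

First, in one dimension a first-order update is the derivative of a *hidden objective*. Across an asymmetric bump, the loss returns to its initial value, but the hidden objective changes by an amount of order $(K\alpha)^2$. A row of bumps therefore acts as a ratchet. It builds a large hidden objective out of a small loss, and each task chooses the direction of each row.

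Second, a ball of dimension proportional to $\beta$ contains an exponentially long tube of constant width. We lay the ratchets along this tube, so that its length compensates for a small $K\alpha$. The update is exactly a gradient inside the tube, although it need not be one on the whole ball.

Third, the diffusion mixes along the tube much faster than it escapes. Its equilibrium therefore behaves like a Gibbs law at inverse temperature of order $\sqrt{\beta N}$, and it overfits among exponentially many candidates.

### 4.3. Necessity of the Conditions

**Theorem 3.** *Under Assumption 1, both first-order rules on the unit ball satisfy*
$$
|\Delta_\infty|\le\min\Big\{\frac{e^{5\beta}}N,\ \frac\beta{2N}+K\alpha\,e^{5\beta}\Big\}.
$$

*Proof.* See Appendix A. ∎

Thus the gap is at most $N^{-1/2}$, without the factor $\sqrt\beta$, once $N\ge e^{10\beta}$. For smaller $N$, it is at most $(\beta/2+1)/N$ once $K\alpha\le e^{-15\beta}$. The exponential limits in (6) can therefore be improved only in the value of $c$.

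Unlike (4), the bound (5) involves the size of the domain. Some such dependence is unavoidable.

**Theorem 4.** *There is an absolute constant $c'>0$ such that, for every $N$, every $\beta>0$, every $K\alpha\in(0,1]$ and either first-order rule, there are an interval $\mathcal U\subset\mathbb R$, an environment and a loss satisfying Assumption 1 with $\Delta_\infty\ge c'$.*

*Proof.* See Appendix B. ∎

### 4.4. Discussion on Bounds

Within the range (6), guaranteeing a gap of $\epsilon$ takes at most $\beta/(2\epsilon)$ tasks for MAML and order $\beta/\epsilon^2$ tasks for the first-order rules.

By the limit in Section 2.2, Theorem 2 also holds, with $c/2$ in its conclusion, for the iterate $U^{\lfloor t/\eta\rfloor}$ when $t$ is large and then $\eta$ is small. On these instances, the MI and ITMI bounds (3) and the bound (5) are all tight up to constants.

The lower bounds are worst-case statements about non-convex losses, and the constants are not optimized. The mixing time that we establish is exponential in $\beta$. It is polynomial in $N/(K\alpha)$ when $\beta$ is a constant multiple of $\log(N/(K\alpha))$. The benchmark (4) concerns the diffusion limit, and we make no claim about MAML at a fixed outer step size.

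## 5. Applications

### 5.1. Task-Level Privacy

For neighboring sets, the equilibrium densities of noisy MAML differ by a factor of at most $e^{2\beta/N}$. Its output is therefore $(2\beta/N)$-differentially private with respect to a whole task. This guarantee can be lost entirely under the first-order approximation.

**Theorem 5.** *Under (6), for either first-order rule, there are a loss satisfying Assumption 1 and two neighboring sets whose equilibria on the unit ball satisfy $\mathrm{TV}(\pi,\pi')\ge1-e^{-c\beta}$.*

*Proof.* See Appendix E. ∎

### 5.2. A Hessian-Free Rule with the Fast Rate

Second derivatives are not needed for (4). Consider biased regularization with parameter $\lambda>2$. For $\epsilon\in[0,1]$, let $W_\epsilon$ be the unique minimizer in
$$
m_\epsilon(u)=\min_w\Big\{L_t(w|Z^{\rm tr})+\epsilon L_t(w|Z^{\rm te})+\frac\lambda2|w-u|^2\Big\}.
$$
The base-learner returns $W_0$. For $\epsilon>0$, the contrastive rule of Zucchet et al. [25] becomes $G=\lambda(W_0-W_\epsilon)/\epsilon$.

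Since $\nabla m_\epsilon(u)=\lambda(u-W_\epsilon)$, this update is the gradient of $\Phi=(m_\epsilon-m_0)/\epsilon\in[0,1]$. The proof of Lemma 2 does not depend on the base-learner, so (4) holds for this rule. An approximation to the meta-gradient thus keeps the fast rate if it remains the gradient of a bounded function. By Theorem 2, being close to such a gradient is not enough.

## 6. Conclusions

The first-order approximation changes the worst-case equilibrium gap of noisy meta-learning from at most $\beta/(2N)$ to order $\sqrt{\beta/N}$. Reducing the inner step size does not help until it is exponentially small. Two questions remain open: the exact dependence on the diameter between the regimes of Theorems 2 and 4, and whether the full gap can arise in polynomial time throughout the range (6).

## Appendix A. Proofs of Lemma 2 and Theorems 1 and 3

We use the following consequence of the chain rule and the convexity of relative entropy. Suppose that each of $n$ consecutive noise vectors in (1) is shifted by a vector of norm at most $v$, determined before that noise is drawn. Then the shifted sequence has relative entropy at most
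$$
n\beta v^2/(4\eta)\tag{A1}
$$
with respect to the unshifted one.

**Proof of Theorem 1.** Condition on the data. The iteration (1) is the drift-free projected walk with noise shifted by $-\eta G_j$. The law of that walk does not depend on the data, so (A1) and data processing give the first bound.

Let $n=\lceil D/(\eta L)\rceil$. If $J<n$, the first bound implies the second. Otherwise, set $Y^{J-n}=U^0$ and
$$
Y^j=\Pi\big(Y^{j-1}+e_j-\eta G_j+\xi_j\big),
$$
where $e_j$ points from $Y^{j-1}$ to $U^{j-1}$ and has length $\min\{\eta L,|U^{j-1}-Y^{j-1}|\}$. Since $\Pi$ is non-expansive,
$$
|Y^j-U^j|\le(|Y^{j-1}-U^{j-1}|-\eta L)^+,
$$
so $Y^J=U^J$. But $Y^J$ results from $n$ drift-free steps from $U^0$, with shifts of norm at most $2\eta L$. By (A1), the MI is at most $n\eta\beta L^2\le\beta L(D+\eta L)$.

For the last claim, use (3) with $D=2$ and $L=1$, and pass to the limit. ∎

Write $P_t(u,\cdot)$ for the transition law of (2). We use Girsanov's theorem in the following form. If $X$ is a reflected process started at $u$, with the same noise level and drift $-b(X_s)+v_s$, where $v$ is bounded and adapted, then
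$$
\mathrm{KL}\big(\mathrm{law}(X_t)\,\|\,P_t(u,\cdot)\big)\le\frac\beta4\,\mathbb E\int_0^t|v_s|^2ds.\tag{A2}
$$

**Lemma A1.** *If $b$ is Lipschitz and $|b|\le L$, then*
$$
\mathrm{ov}\big(P_t(u,\cdot),P_t(u',\cdot)\big)\ge\tfrac12\exp\Big(-\frac\beta{4t}\big(|u-u'|+2Lt\big)^2\Big).
$$

*Proof.* Take $n$ steps of size $\eta=t/n$. Steer a chain $Y$ started at $u'$ onto the chain $U$ started at $u$, as above, using the shifts $\eta b(Y^{j-1})-\eta b(U^{j-1})+e_j$ with $|e_j|\le|u-u'|/n$. By (A1), the relative entropy between the two $n$-step laws is at most $\beta(|u-u'|+2Lt)^2/(4t)$. This bound survives the limit $n\to\infty$ by lower semicontinuity. Finally, use $\mathrm{ov}(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [28, Lemma 2.6]. ∎

**Lemma A2.** *Suppose that, for some $t$, $\mathrm{ov}(P_t(u,\cdot),P_t(u',\cdot))\ge\omega>0$ for all $u,u'$. Then the diffusion converges in total variation to a unique stationary law $\pi$, and every law $\mu$ satisfies $\mathrm{TV}(\mu,\pi)\le\mathrm{TV}(\mu,\mu P_t)/\omega$.*

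*Proof.* The kernel $P_t$ contracts total variation by the factor $1-\omega$. This gives the first claim, and also $\mathrm{TV}(\mu,\pi)\le\mathrm{TV}(\mu,\mu P_t)+(1-\omega)\mathrm{TV}(\mu,\pi)$. ∎

**Proof of Lemma 2.** The equilibrium has density proportional to $\exp(-\frac\beta N\sum_i\Phi(u,Z_i^m))$ on $\mathcal U$ [23]. For neighbors, $\pi'\propto e^h\pi$, where $h$ has oscillation at most $2\beta/N$. Along the path $\pi_t\propto e^{th}\pi$, every event $S$ satisfies
$$
\Big|\frac d{dt}\pi_t(S)\Big|=|\mathrm{Cov}_{\pi_t}(1_S,h)|\le\frac\beta{2N}.
$$
This proves the bound on total variation. Exchanging $Z_i^m$ with an independent copy shows that $|\Delta_\infty|$ is at most the largest total variation distance between neighboring equilibria. ∎

**Proof of Theorem 3.** Lemma A1 with $t=1$ gives $\omega=\frac12e^{-4\beta}$. Let $b'$ be another Lipschitz field, with equilibrium $\pi'$. By (A2) and Pinsker's inequality, $\mathrm{TV}(\pi',\pi'P_1)\le\sqrt{\beta/8}\,\|b-b'\|_\infty$. Lemma A2 and $\sqrt{2\beta}\le e^\beta$ then give
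$$
\mathrm{TV}(\pi,\pi')\le\tfrac12e^{5\beta}\|b-b'\|_\infty .
$$
For neighbors, $\|b-b'\|_\infty\le2/N$, which proves the first bound.

For the second, take $b'(u)=\frac1N\sum_i\nabla L_t(u|Z_i^{\rm te})$, to which Lemma 2 applies. Since $|W^k-u|\le K\alpha$, we have $\|b-b'\|_\infty\le K\alpha$. It remains to use $|\Delta\mathcal L|\le1$. ∎

## Appendix B. The Hidden Objective and Proof of Theorem 4

Let $r\le1/8$ be the absolute constant of Lemma A5, whose proof is independent of this appendix. Let $\delta>0$ be a sufficiently small absolute constant. **All constants in $O(\cdot)$ are absolute and independent of $\delta$.**

In our environments, every sample of task $\tau$ equals $\tau$. Separate and joint sets then give the same losses, and the within-task gap is zero. Both first-order rules take the form
$$
G=\sum_{k=0}^Kp_k\nabla l(W^k,\tau),
$$
where $p$ is the point mass at $K$ or the uniform law on $\{0,\dots,K-1\}$. In both cases $\sum_kp_kk^2\ge K^2/8$.

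For a smooth $f:\mathbb R\to\mathbb R$ with $|f''|<1$, let $g(s)=s-\alpha f'(s)$, and let $g^k$ be its $k$th iterate. The *hidden objective* of $f$ is
$$
\psi(s)=\int_0^s\sum_kp_kf'(g^k(t))\,dt .
$$
The map $g$ is increasing and fixes every zero of $f'$. If $f$ is a sum of bumps on disjoint intervals, $g$ therefore preserves each interval, and the bumps contribute separately to $\psi$.

Fix two smooth $[0,1]$-valued bumps supported inside $(0,r)$.

- The bump $\theta$ is symmetric, nondecreasing on $[0,r/2]$, and equal to $1$ on the middle third.
- The bump $\phi$ rises along a smooth monotone step of width $r/4$ and falls along the same step, reversed and stretched to width $r/2$.

A step of width $w$ contributes a positive constant times $\pm w^{-4}$ to $Q=\int\phi'(\phi'')^2$, so $Q>0$. Let $\check\phi(s)=\phi(r-s)$.

**Lemma A3.**

*(a) Across the bump $\delta^2\phi$, the hidden objective changes by $-\kappa$, and across $\delta^2\check\phi$ it changes by $+\kappa$, where*
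$$
\tfrac Q{32}\,\delta^6(K\alpha)^2\le\kappa\le O(\delta^2).
$$
*Inside either bump it varies by $O(\delta^2)$.*

*(b) Across the bump $-\delta\theta$, it does not change. It attains its minimum on the whole middle third, at a depth $h\in[\delta/2,2\delta]$.*

*Proof.* Reflecting a bump conjugates $g$ by the reflection and changes the sign of $f'$. It therefore reverses the sign of the total change.

(a) Put $z=\alpha\delta^2$, so that $kz\le\delta^2$ for $k\le K$. Substituting $g^i(s)=s-iz\phi'+O((iz)^2)$ into $g^k(s)=s-z\sum_{i<k}\phi'(g^i(s))$ gives
$$
g^k(s)=s-kz\phi'+\tbinom k2z^2\phi'\phi''+O((kz)^3).
$$
Hence
$$
\phi'(g^k(s))=\phi'-kz\phi'\phi''+\tbinom k2z^2\phi'(\phi'')^2+\tfrac12k^2z^2(\phi')^2\phi'''+O((kz)^3).
$$
The first two terms integrate to zero, and $\int(\phi')^2\phi'''=-2Q$. Thus
$$
\int_0^r\phi'(g^k(s))\,ds=-\tfrac12k(k+1)z^2Q+O((kz)^3)\le-\tfrac Q4(kz)^2.
$$
Multiplying by $\delta^2p_k$ and summing gives the lower bound on $\kappa$. The upper bounds follow from $|\psi'|=O(\delta^2)$.

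(b) The total change is zero by symmetry. The map $g$ fixes the middle third pointwise and preserves each half. So $\psi$ is nonincreasing on the left, constant in the middle and nondecreasing on the right. The depth is $h=\delta\sum_kp_k\int_0^{r/2}\theta'(g^k(s))\,ds$. Since $(g^k)'=1+O(\delta)$, a change of variables gives $h\in[\delta/2,2\delta]$. ∎

**The environment.** Let $M,R$ be positive integers and $n=3MR$. Suppose that $[0,\Lambda]$ is divided into $n$ consecutive pieces of length at most $1$, each containing an interval of length $r$, called a *cell*. Group the pieces into $M$ consecutive *blocks* of $3R$ pieces.

Tasks are uniform on $\{\pm1\}^M$. The function $f_\tau$ vanishes outside the cells and has the following bumps in block $q$.

| | first $R$ cells | middle $R$ cells | last $R$ cells |
|---|---|---|---|
| $\tau_q=+1$ | $\delta^2\phi$ | $-\delta\theta$ | $\delta^2\check\phi$ |
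| $\tau_q=-1$ | $\delta^2\check\phi$ | $0$ | $\delta^2\phi$ |

Let $g_\tau$ and $\psi_\tau$ be the corresponding map and hidden objective. By Lemma A3, $\psi_\tau$ vanishes near both ends of every block.

Given the training tasks, define
$$
x_q=\frac1N\sum_iT_{i,q},\qquad x_*=\max_qx_q,\qquad\bar\psi=\frac1N\sum_i\psi_{T_i},
$$
and let $\nu$ be the law on $[0,\Lambda]$ with density proportional to $e^{-\beta\bar\psi}$. The gap at the point $s$ is
$$
\mathcal D(s)=\mathbb E\big[f_T(g_T^K(s))\big]-\frac1N\sum_if_{T_i}(g_{T_i}^K(s)).
$$

**Lemma A4.** *We have $|\bar\psi|\le R\kappa\max_q|x_q|+2\delta$. If $x_*>0$, the blocks with $x_q<x_*/2$ have total $\nu$-mass at most $\frac{9M}re^{-\beta R\kappa x_*/2}$, and*
$$
\int\mathcal D\,d\nu\ge\frac{r\delta}{40}x_*-Me^{-\beta R\kappa x_*/2}.\tag{A3}
$$

*Proof.* Between the cells of block $q$, we have $\psi_\tau=-j\kappa\tau_q$, where $j\in\{0,\dots,R\}$ depends only on the position. Together with Lemma A3, this gives the first claim.

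Let $F_q$ be the union of the middle thirds of the middle $R$ cells, and put $H=R\kappa+h/2$. On $F_q$,
$$
\bar\psi=-R\kappa x_q-\tfrac h2(1+x_q)=-\tfrac h2-Hx_q,
$$
and this is the minimum over the middle cells. Elsewhere in the block, $\bar\psi\ge-R\kappa x_q^+-O(\delta^2)$. Hence $\bar\psi\ge-h/2-Hx_q^+$ on the whole block. A block has length at most $3R$, and $F_{q'}$ has length $Rr/3$. For all $q,q'$, therefore,
$$
\nu(\text{block }q)\le\frac9r\,e^{\beta H(x_q^+-x_{q'})}\,\nu(F_{q'}).\tag{A4}
$$
Choosing $q'$ with $x_{q'}=x_*$ proves the second claim.

In block $q$ we can write $\mathcal D(s)=x_qv(s)$, where $2v(s)$ is the value of $f_\tau(g_\tau^K(s))$ for $\tau_q=-1$ minus its value for $\tau_q=+1$. Thus $-\delta^2/2\le v\le\delta/2$, and $v=\delta/2$ on $F_q$. If $x_q\ge x_*/2$, then (A4) with $q'=q$ gives
$$
\int_{\text{block }q}\mathcal D\,d\nu\ge\frac{x_*}2\Big(\frac{r\delta}{18}-\frac{\delta^2}2\Big)\nu(\text{block }q)\ge\frac{r\delta x_*}{40}\,\nu(\text{block }q).
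$$
On the other blocks, $\mathcal D\ge-\delta/2$. If their total mass is $y$, we obtain $\int\mathcal D\,d\nu\ge r\delta x_*/40-\delta y$. Since $9\delta/r\le1$, this implies (A3). ∎

**Proof of Theorem 4.** Take adjacent cells, $\mathcal U=[0,nr]$ and $l(w,\tau)=\frac12+f_\tau(w)$. Then $b=\bar\psi'$, so $\pi=\nu$, and $\Delta\mathcal L=\mathcal D$. The probability that $x_*=1$ is $1-(1-2^{-N})^M$. Choose first $M$ and then $R$ large. By (A3), $\Delta_\infty\ge r\delta/80$. ∎

## Appendix C. Embedding in the Unit Ball

A closed set has *reach* at least $r_0$ if every point at distance less than $r_0$ from it has a unique nearest point in it. For a smooth embedded closed curve, this is equivalent to
$$
\mathrm{dist}(z'-z,\mathrm{Tan}_z)\le\frac{|z'-z|^2}{2r_0}\quad\text{for all }z,z'\text{ on the curve},\tag{A5}
$$
where $\mathrm{Tan}_z$ is the tangent space at $z$. In that case the curvature is at most $1/r_0$, and $z$ is the nearest point to $z+y$ whenever $y\perp\mathrm{Tan}_z$ and $|y|<r_0$ [26, Theorems 4.8 and 4.18].

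**Lemma A5.** *There is an absolute constant $r\in(0,1/8]$ with the following property. For every $n\ge8$, the ball of radius $1/4$ in dimension $d=\lceil400\log n\rceil$ contains a smooth closed curve $\Gamma$ of reach at least $4r$. The curve consists of $n$ arcs of length at most $1$, each containing a straight segment of length $r$.*

*Proof.* By Hoeffding's inequality for random sign vectors, there are unit vectors $v_j\in\mathbb R^d$, $j\in\mathbb Z/n\mathbb Z$, with $|\langle v_i,v_j\rangle|\le1/10$ for $i\ne j$. By Gershgorin's theorem, combinations of at most six of them satisfy $|\sum a_jv_j|^2\ge\frac12\sum a_j^2$.

Let $\varsigma$ be the convolution of $(1-|t|)^+$ with a smooth even probability density supported in $[-1/4,1/4]$. Define
$$
z(t)=\frac14\sum_{j\in\mathbb Z}a_j(t)v_j,\qquad a_j(t)=\varsigma(t-j),\qquad t\in\mathbb R/n\mathbb Z .
$$
This is a smoothed polygon with $|z'|\le1/2$ and $|z''|=O(1)$. On each interval $[j+1/4,j+3/4]$ it traces a straight segment of length at least $1/8$.

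The vector $a(t)$ is a probability vector with mean $t$, supported on the at most three indices with $|j-t|<5/4$. If the cyclic distance $|t-t'|$ is at least $5/2$, the supports of $a(t)$ and $a(t')$ are disjoint, and $|a(t)-a(t')|^2\ge2/3$. Otherwise,
$$
|t-t'|=\Big|\sum_j(j-t)\big(a_j(t)-a_j(t')\big)\Big|\le4\sqrt6\,|a(t)-a(t')|.
$$
Hence $\min\{|t-t'|,1\}=O(|z(t)-z(t')|)$, and the curve is regular and embedded. By Taylor's theorem and boundedness, the left side of (A5) is $O(\min\{|t-t'|,1\}^2)$. So (A5) holds with an absolute $r_0$, and we take $r=\min\{r_0/4,1/8\}$. ∎

Parametrize $\Gamma$ by arclength as $\gamma:[0,\Lambda]\to\mathbb R^d$. Use its arcs and straight segments as the pieces and cells of Appendix B. Let $\rho(u)=\mathrm{dist}(u,\Gamma)$. When $\rho(u)<4r$, let $\gamma(s(u))$ be the nearest point.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,r]$ and $0$ on $[2r,\infty)$. Define
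$$
l_0(u)=\frac12+a\int_0^{\rho(u)}t\chi(t)\,dt,\qquad l(u,\tau)=l_0(u)+\chi(\rho(u))\,f_\tau(s(u)).\tag{A6}
$$
Here $\nabla l_0=a\chi(\rho)(u-\gamma(s))$, and $|\nabla s|\le2$ on $\{\rho\le2r\}$. Thus $l_0-\frac12$ has $C^2$ norm $O(a)$. Fix an absolute $a\in(0,1/2]$ for which this norm is at most $1/4$.

Over a cell, $s(u)$ is affine and $\rho$ is the distance to a line. The last term of (A6) is therefore smooth, with $C^2$ norm $O(\delta)$. So Assumption 1 holds.

Let $A=\{\rho<r\}$ be the *tube*. Its closure lies in the interior of $\mathcal U$.

**Lemma A6.**

*(a) On $A$, we have $\Delta\mathcal L(u|Z^m_{1:N})=\mathcal D(s(u))$ and*
$$
b=\nabla V,\qquad V(u)=\tfrac{\bar a}2\rho(u)^2+\bar\psi(s(u)),\qquad\bar a=a\sum_kp_k(1-\alpha a)^k\in[a/2,a].
$$

*(b) On all of $\mathcal U$, we have $|b-b_0|=O(\delta)$, where $b_0(u)=\sigma(\rho)(u-\gamma(s))$ for a smooth function $\sigma\ge0$ that vanishes on $[2r,\infty)$.*

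*Proof.* (a) Write $u=\gamma(s)+y$. Since $f_\tau'$ is supported on straight segments, $\nabla l=ay+f_\tau'(s)\gamma'(s)$. Since $g_\tau$ preserves each cell, induction gives
$$
W^k=\gamma(g_\tau^k(s))+(1-\alpha a)^ky\in A.
$$
Hence $G=\bar ay+\psi_\tau'(s)\gamma'(s)$, which is the gradient of $\bar a\rho^2/2+\psi_\tau(s)$. This function is smooth on $A$ because $\psi_\tau$ vanishes near $0$ and $\Lambda$. The value $l_0(W^K)$ does not depend on $\tau$, which gives the formula for the gap.

(b) Let $b_0$ be the first-order field of $l_0$. A gradient step for $l_0$ keeps $s$ fixed and multiplies $y$ by $1-\alpha a\chi(\rho)$, so $b_0$ has the stated form. The gradients of $l$ and $l_0$ are $1$-Lipschitz and differ by $O(\delta)$. Since $K\alpha\le1$, their inner iterates differ by $O(\delta)$, and so do their fields. ∎

## Appendix D. Identification of the Equilibrium

From now on $\beta\ge\beta_0$, where $\beta_0$ is chosen after $\delta$. Polynomial factors in $\beta$ and $1/\delta$ can then be absorbed into $e^{O(\delta)\beta}$.

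Let $\mu$ be the law on $A$ with density proportional to $e^{-\beta V}$.

**Lemma A7.** *Suppose that $8\le n\le e^{\delta^4\beta}$ and $R\kappa\max_q|x_q|\le\delta$. Then $s(u)$ has law $\nu$ under $\mu$, and $\mathrm{TV}(\pi,\mu)\le e^{-\delta\beta}$.*

*Proof.* The hypotheses give $d\le\delta^3\beta/8$, $\Lambda\le e^{\delta^4\beta}$ and $|\bar\psi|\le3\delta$.

*Step 1: properties of $\mu$.* Cut the tube at $s=0$. Write $u=\gamma(s)+E(s)y$, where $y\in\mathbb R^{d-1}$ and $E(s)$ is a parallel orthonormal normal frame. Then
$$
\partial_su=\big(1-\langle\gamma''(s),E(s)y\rangle\big)\gamma'(s).
$$
The scalar factor is the Jacobian, and it lies in $[3/4,5/4]$. In these coordinates, $\mu$ equals this factor times $\nu\otimes\mathcal N_r$, where $\mathcal N_r$ is $\mathcal N(0,I/(\beta\bar a))$ conditioned on $|y|<r$. The linear term integrates to zero in $y$, so the $s$-marginal is exactly $\nu$.

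The Poincaré constant of $\nu$ is at most $\Lambda^2e^{6\delta\beta}$, by bounded perturbation of the uniform law. That of $\mathcal N_r$ is at most $1/(\beta\bar a)$, by the Brascamp–Lieb inequality. Tensorization and bounded perturbation [27] give
$$
\mathcal E(f):=\frac1\beta\int|\nabla f|^2d\mu\ge\lambda\,\mathrm{Var}_\mu(f),\qquad\lambda=e^{-O(\delta)\beta}.\tag{A7}
$$

The Chernoff bound gives $\mathcal N_r(|y|>t)\le2^{d/2}e^{-\beta\bar at^2/4}$. Apply it with $t=r/2$ and with $t=\delta/2$. For an absolute $c_1>0$ independent of $\delta$, we obtain
$$
\mu(\rho>r/2)\le e^{-4c_1\beta},\qquad\mu(S_z)\ge e^{-O(\delta)\beta}\quad(z\in\Gamma),\tag{A8}
$$
where $S_z$ is the ball of radius $\delta$ around $z$. The second bound also uses that an arc of length $\delta$ has $\nu$-mass at least $\delta e^{-6\delta\beta}/\Lambda$.

*Step 2: $\mu$ is almost stationary.* Let $Q_t$ be the semigroup of (2) killed on leaving $A$. Since $b=\nabla V$ on $A$, it is a self-adjoint contraction semigroup on $L^2(\mu)$, with Dirichlet form $\mathcal E$ on $H_0^1(A)$. Write $\|\cdot\|$ for the $L^2(\mu)$ norm. For a probability density $f$, the law $(f\mu)P_t$ dominates $(Q_tf)\mu$. Therefore
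$$
\mathrm{TV}\big((f\mu)P_t,\mu\big)\le\|Q_tf-1\|.\tag{A9}
$$

Let $\zeta=\min\{1,2(1-\rho/r)\}\in H_0^1(A)$. By (A8), both $\|1-\zeta\|^2$ and $\mathcal E(\zeta)$ are at most $e^{-4c_1\beta}$. The spectral theorem gives $\|Q_t\zeta-\zeta\|^2\le t\mathcal E(\zeta)$. Put $\varepsilon=e^{-c_1\beta}$. For $t\le1/\varepsilon$,
$$
\mathrm{TV}(\mu P_t,\mu)\le\|Q_t1-1\|\le(2+\sqrt t)\,\varepsilon^2\le\varepsilon.\tag{A10}
$$

*Step 3: entering the tube.* Fix $u\in\mathcal U$ and a nearest point $z\in\Gamma$. Let $\varphi$ move along the segment from $u$ to $z$ at speed $|b_0(\varphi)|+\delta$, and then rest at $z$. It arrives by time $t_1=2/\delta$. On this segment $b_0$ points away from $z$, so Lemma A6(b) gives $|\dot\varphi+b(\varphi)|=O(\delta)$.

Let $X$ be the reflected process started at $u$ with drift $\dot\varphi$. Itô's formula and the convexity of $\mathcal U$ give $\mathbb E|X_t-\varphi_t|^2\le2dt/\beta$. In particular, $\mathbb P(X_{t_1}\in S_z)\ge1/2$. Since $b$ is $e$-Lipschitz, (A2) gives
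$$
\mathrm{KL}\big(\mathrm{law}(X_{t_1})\,\|\,P_{t_1}(u,\cdot)\big)=O(\beta\delta^2t_1+dt_1^2)=O(\delta)\beta.
$$
By data processing, the left side is at least $\frac12\log(1/P_{t_1}(u,S_z))-\log2$. Hence $P_{t_1}(u,S_z)\ge e^{-O(\delta)\beta}$.

By (A8), $\mu$ also gives $S_z$ mass at least $e^{-O(\delta)\beta}$. By Lemma A1, the time-$\delta$ laws from any two points of $S_z$ have overlap at least $\frac12e^{-4\delta\beta}$. With $t_0=t_1+\delta$, it follows that $\mathrm{ov}(P_{t_0}(u,\cdot),\mu P_\delta)\ge e^{-O(\delta)\beta}$. For small $\delta$, this is much larger than $\varepsilon$. By (A10),
$$
\mathrm{ov}\big(P_{t_0}(u,\cdot),\mu\big)\ge\omega=e^{-O(\delta)\beta}\quad\text{for all }u\in\mathcal U.
$$
Normalizing the common part of these two laws gives a probability density $f_u\le1/\omega$ with $P_{t_0}(u,\cdot)\ge\omega f_u\mu$.

*Step 4: mixing before escape.* Since $0\le\int Q_tf_u\,d\mu\le1$, (A7) gives
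$$
\frac d{dt}\|Q_tf_u\|^2=-2\mathcal E(Q_tf_u)\le-2\lambda\big(\|Q_tf_u\|^2-1\big).
$$
Take $t_2=\beta/\lambda=e^{O(\delta)\beta}$. For small $\delta$, we have $t_0+t_2\le1/\varepsilon$. Grönwall's inequality and (A10) give
$$
\|Q_{t_2}f_u-1\|^2=\big(\|Q_{t_2}f_u\|^2-1\big)+2\langle f_u,1-Q_{t_2}1\rangle\le\frac{e^{-2\beta}+2\varepsilon}{\omega}\le\frac1{16}.
$$
By (A9), each law $(f_u\mu)P_{t_2}$ is within $1/4$ of $\mu$, so any two of them have overlap at least $1/2$. Any two of the laws $P_{t_0+t_2}(u,\cdot)$ therefore have overlap at least $\omega/2$. Lemma A2 and (A10) yield $\mathrm{TV}(\mu,\pi)\le2\varepsilon/\omega\le e^{-\delta\beta}$. ∎

## Appendix E. Proofs of Theorems 2 and 5

Set $c=\delta^4/20$, and use the loss (A6).

**Proof of Theorem 2.** Let
$$
M=\lfloor e^{\delta^4\beta/2}\rfloor,\qquad x=\sqrt{\frac{\log M}N},\qquad R=\Big\lfloor\frac\delta{2\kappa x}\Big\rfloor .
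$$
Since $N\ge\beta$, we have $x\le\delta^2$. Thus $R\ge1$ and $\delta/4\le R\kappa x\le\delta/2$. By Lemma A3 and (6), $R=O(\delta^{-5}e^{5c\beta/2})$. For large $\beta_0$, it follows that $8\le n=3MR\le e^{\delta^4\beta}$ and $d\le\beta$. Also $N+1\le M^{1/8}$.

Let $\mathcal G$ be the event that $\max_q|x_q|\le2x$ and $x_*\ge x/2$. By Hoeffding's inequality, the first condition fails with probability at most $2/M$.

For the second condition, the method of types gives $\mathbb P(x_q=y)\ge e^{-Ny^2}/(N+1)$ for each attainable value $y$. These values are $2/N$ apart, so one of them lies in $[x/2,3x/5]$. Hence
$$
\mathbb P(x_q\ge x/2)\ge M^{-9/25-1/8}\ge M^{-1/2}.
$$
The $x_q$ are independent, so the second condition fails with probability at most $e^{-\sqrt M}\le1/M$. Thus $\mathbb P(\mathcal G)\ge1-3/M$.

On $\mathcal G$, Lemma A7 applies. Together with Lemma A6(a) and (A3), it gives
$$
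\int\Delta\mathcal L\,d\pi\ge\frac{r\delta x}{80}-Me^{-\delta\beta/16}-2e^{-\delta\beta}\ge\frac{r\delta x}{80}-\frac3M .
$$
Outside $\mathcal G$, the integral is at least $-1$. Since $x\ge N^{-1/2}\ge M^{-1/16}$ and $\log M\ge\delta^4\beta/4$,
$$
\Delta_\infty\ge\frac{r\delta x}{80}-\frac7M\ge\frac{r\delta x}{100}\ge\frac{r\delta^3}{200}\sqrt{\frac\beta N}\ge c\sqrt{\frac\beta N}.\qquad\blacksquare
$$

**Proof of Theorem 5.** Take $M=2$ and $R=\lfloor\delta N/(2\kappa)\rfloor$. As above, $8\le n\le e^{\delta^4\beta}$.

Choose the first $N-1$ tasks from $\{(1,1),(-1,-1)\}$ so that their sum is $(0,0)$ or $(1,1)$. If the last task is $(1,-1)$, then $x_1\ge1/N$, $x_2\le0$ and $\max_q|x_q|\le2/N$. By Lemmas A4 and A7, the equilibrium gives the part of the tube over block 1 mass at least
$$
1-\frac{18}re^{-\delta\beta/8}-e^{-\delta\beta}\ge1-\frac12e^{-c\beta}.
$$
If the last task is $(-1,1)$, the same holds for block 2. These two parts of the tube are disjoint, which proves the claim. ∎
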